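# On the Intermediate Iterates of a Finite Method for Finding the PageRank Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**—The limit matrix of a Markov chain with an $n\times n$ transition matrix $P\ne I$ can be found in fewer than $n$ steps by the Leverrier–Faddeev iteration, which has no parameters. We determine what this iteration computes before it terminates. Its step size $t_k$ increases with $k$, and the $k$th iterate is entrywise at most $e$ times the personalized PageRank matrix with damping factor $t_k/(1+t_k)$. The constant $e$ cannot be lowered. Row by row, the iterate is within $1-t_k/t_{k+1}$ in total variation of the PageRank matrix belonging to the next step. If $P$ has zero diagonal, then, for every fixed damping factor in $(0,1)$, some iterate agrees with the PageRank matrix up to $O(1/n)$, uniformly in $P$. The proofs rest on the entrywise inequality $Q_k^2\ge Q_{k-1}Q_{k+1}$ for the forest matrices of a weighted digraph. We also show that the roots of a random spanning forest with a prescribed number of trees are negatively associated, and that root sets of different sizes can be nested. Neither reversibility nor a spectral gap is assumed in these results.

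**Keywords:** PageRank, Leverrier–Faddeev method, spanning forests, M-matrices, Newton's inequalities, negative association.

## 1. INTRODUCTION

Let $P\ne I$ be a row-stochastic $n\times n$ matrix, whose indices we call pages, and let $L=I-P$. The ranking problem asks for a probability vector with $\mathbf p^{\mathrm T}=\mathbf p^{\mathrm T}P$. In their comparison of methods for this problem, Gasnikov and Dmitriev [1] recall the finite iteration (see [2, 3])

$$P(0)=I,\qquad P(k+1)=I-t_kP(k)L,\qquad t_k=\frac{k+1}{\operatorname{tr}(P(k)L)}.\tag{1}$$

The trace first vanishes at $k=K:=n-\nu$, where $\nu$ is the number of closed classes of the chain. At that point, $P(K)$ is the Cesàro limit $P^\infty$ of the powers of $P$. We set $t_K=\infty$. The method is put aside in [1], since running it to the end is too expensive.

The same paper recalls that a spectral gap can be forced by teleportation. This leads to the *personalized PageRank matrices* (see [4])

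$$R(t)=(I+tL)^{-1}=(1-d)(I-dP)^{-1},\qquad d=\frac{t}{1+t},\qquad R(\infty)=P^\infty .$$

Row $i$ of $R(t)$ is the stationary distribution of a surfer who follows a link with probability $d$ and otherwise returns to page $i$.

What does iteration (1) compute if it is stopped early? We show that it approximately follows the curve $R(t)$, with its own step size as the parameter. For every $P$ and every $k<K$,

$$P(k)\le e\,R(t_k).$$

Here and below, matrix inequalities are entrywise. For a web graph without loops, one of the iterates reproduces all the personalized PageRank vectors with $d=0.85$ to within $54/n$ in total variation. Moreover, there is a random ordering of the pages in which $P(k)_{ii}$ is exactly the probability that page $i$ is among the first $n-k$, for all $i$ and $k$ at once.

**Remark 1.** The results concern exact arithmetic, and they do not make (1) competitive in running time. Their computational use is in the opposite direction: $P(k)$ and the forests behind it can be approximated by random walks with teleportation.

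Section 2 compares the results with earlier work. Section 3 collects known facts about forests. Section 4 relates the iterates to PageRank and examines the sharpness of the bounds. Section 5 treats random forests and the ordering of pages. The theorems are proved in the Appendix.

## 2. OVERVIEW AND DISCUSSION OF EARLIER AND NEW RESULTS

The matrix $P(k)$ describes a random spanning forest with exactly $k$ arcs, while $R(t)$ describes a forest with a random number of arcs. The closest results known to us are listed in the table.

**Table**

| Subject | Earlier result | Condition | This paper (any $P\ne I$) |
|---|---|---|---|
| Iterates and PageRank | $R(t)$ is an average of all the $P(k)$ [3] | No | Sharp bound for each $P(k)$ by a single $R(t)$ |
| Log-concavity | Newton's inequalities for the characteristic polynomial [5, 6] | No | Entrywise inequality for the coefficients of the adjugate |
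| Fixed and random size | Asymptotic equivalence of inclusion probabilities [8, 9] | Symmetric kernel, assumptions on its spectrum | Explicit bound for whole paths in total variation |
| Fixed number of roots | Negative association and nesting [11] | Reversibility | The same without reversibility |
| Pairs of roots | Negative correlation up to a factor of 2 [6] | No | Factor 1 |

Chebotarev and Agaev [3] identified the iterates with normalized forest matrices. Their averaging formula gives $P(k)\le R(t)/w$, where $w$ is the weight of $P(k)$ in the average. On a directed path with $k\approx n/2$, this loses a factor of order $\sqrt n$. Theorem 1 below replaces that factor by $1+O(1/n)$.

The matrix $L$ is an M-matrix. Holtz [5] proved Newton's inequalities for such matrices, although their eigenvalues need not be real. Brändén and Huh [6] showed that their multivariate characteristic polynomials are Lorentzian, which yields the factor 2 in the last row of the table. Scalar inequalities of the kind in our Lemma 1(a) also arise in the theory of Gårding polynomials [7], and we claim no priority for that step.

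The comparison of fixed-size and random-size sampling goes back to Hájek [8]. Barthelmé, Amblard, and Tremblay [9] extended it to symmetric determinantal processes. The roots of a forest of random size do form a determinantal process [10]. However, its kernel $R(t)$ cannot be symmetrized for a general web graph.

For reversible chains, root sets are strongly Rayleigh, and Theorem 5 follows from the work of Borcea, Brändén, and Liggett [11]. Example 2 shows that this route is closed for directed graphs. Pemantle [12] conjectured that weaker forms of negative dependence survive conditioning on the size and imply nesting. These conjectures are false in general [11, 13]. We establish both conclusions for M-matrices. The new step is the inequality for pairs at a fixed size (Lemma 5). The passage from pairs to negative association is due to Feder and Mihail [14].

## 3. FOREST MATRICES

A *forest* is a set of arcs $i\to j$, $i\ne j$, that has no cycles and contains at most one arc leaving each page. Pages with no outgoing arc are its *roots*. The weight of a forest is the product of the $p_{ij}$ over its arcs.

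Let $\sigma_k$ be the total weight of the forests with $k$ arcs. Let $(Q_k)_{ij}$ be the total weight of those among them in which the path from $i$ ends at the root $j$. It is shown in [3] that $\sigma_k>0$ exactly for $0\le k\le K$, and that

$$\det(I+tL)=\sum_k\sigma_kt^k,\qquad \operatorname{adj}(I+tL)=\sum_kQ_kt^k,\qquad P(k)=\frac{Q_k}{\sigma_k},\qquad t_k=\frac{\sigma_k}{\sigma_{k+1}}.\tag{2}$$

In particular, $P(k)$ is stochastic and $\operatorname{tr}P(k)=n-k$.

Write $B^S$ for the matrix $B$ with the rows and columns in $S$ deleted. The empty determinant is 1. By the matrix-tree theorem [15], $\det L^W$ is the total weight of the forests whose root set is $W$.

Let $\Phi_k$ be a forest with $k$ arcs drawn with probability proportional to its weight. Let $\Psi_t$ be a forest of any size drawn in the same way after every arc weight is multiplied by $t$. The root of page $i$ is distributed as row $i$ of $P(k)$ in the first case and as row $i$ of $R(t)$ in the second. Wilson's algorithm [16] generates $\Psi_t$ from loop-erased walks that are stopped with probability $1-d$ before each step.

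For stochastic matrices, put

$$\rho(M,M')=\max_i\frac12\sum_j|M_{ij}-M'_{ij}|,\qquad \delta(M)=\max_{i,i'}\frac12\sum_j|M_{ij}-M_{i'j}|.$$

If $M'\ge\theta M$ with $0\le\theta\le1$, then $M'$ is a mixture of $M$ and another stochastic matrix, so

$$\rho(M,M')\le1-\theta,\qquad 1-\delta(M')\ge\theta(1-\delta(M)).\tag{3}$$

## 4. THE FINITE ITERATION AND THE DAMPING FACTOR

**Theorem 1.** *Let $P\ne I$ be stochastic. Then $t_0<t_1<\dots<t_K$, and the following statements hold.*

(a) *$t_kP(k)\le t_{k+1}P(k+1)$ for $0\le k\le K-2$. Equivalently, $Q_k^2\ge Q_{k-1}Q_{k+1}$ for all $k\ge1$, where the products are matrix products.*

(b) *$t_kP(k)\le t_{k+1}R(t_{k+1})$ for $0\le k\le K-2$.*

(c) *For $0\le k\le K-1$,*

$$P(k)\le\Bigl(1+\frac1{k+1}\Bigr)^{k+1}R(t_k)\le e\,R(t_k).$$

There is no similar entrywise bound from below, since $P(k)_{ij}=0$ when $j$ is more than $k$ links away from $i$. By (3), however, the upper bound (b) already controls the total variation distance.

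To aim at a given damping factor $d\in(0,1)$, stop the iteration as follows.

**Step 1.** Set $t=d/(1-d)$ and $k=0$.

**Step 2.** Compute $P(k+1)$ and $t_{k+1}$ from (1).

**Step 3.** If $t_{k+1}\le t$, increase $k$ by one and return to Step 2.

**Step 4.** Output $P(k)$.

**Theorem 2.** *Let $P\ne I$ be stochastic, and put $\eta_k=1-t_k/t_{k+1}$.*

(a) *For $0\le k\le K-1$,*

$$\rho\bigl(P(k),R(t_{k+1})\bigr)\le\eta_k\le\frac{1+2t_k}{k+2}.$$

(b) *If $\alpha$ is the smallest modulus of a nonzero eigenvalue of $L$, then*

$$\sum_{k=0}^{K-2}\rho\bigl(P(k),R(t_{k+1})\bigr)\le\ln\frac{n^2}{\alpha}.$$

(c) *The output of Steps 1–4 satisfies*

$$\rho\bigl(P(k),R(t)\bigr)\le\frac{2(1+d)^2}{d(1-d)\operatorname{tr}L}.$$

If $P$ has zero diagonal, then $\operatorname{tr}L=n$, which gives the figure $54/n$ of the Introduction. Under the spectral gap condition of [1], we have $\alpha\ge n^{-2}$. The $K-1$ distances in (b) then add up to at most $4\ln n$.

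Near termination, $\eta_k$ need not be small. The next result is informative in that range as well.

**Theorem 3.** *If $P$ has one closed class, then, for $0\le k<K$,*

$$\tfrac1{15}\,\delta(R(t_k))\le\delta(P(k))\le3\,\delta(R(t_k)).$$

Both matrices preserve $\mathbf p$, so for each of them $\delta$ lies between the distance $\rho$ to $P^\infty$ and twice that distance. Thus, up to absolute constants, stopping at step $k$ causes the same error as introducing teleportation with probability $1/(1+t_k)$.

**Remark 2.** Comparing traces gives $\rho(P(k),P^\infty)\ge(K-k)/n$. If the goal is $P^\infty$ with accuracy $\varepsilon$, early stopping therefore saves at most $\varepsilon n$ steps.

**Example 1 (sharpness).** Consider the path $1\to2\to\dots\to n$ with $p_{nn}=1$, and put $N=n-1$. Here $\sigma_k=\binom Nk$, $t_k=(k+1)/(N-k)$, and $\alpha=1$. The roots of $\Phi_k$ are $n$ and a uniform subset of $\{1,\dots,N\}$ of size $h=N-k$.

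For $N=k+1$, we have $P(k)_{1N}=1/N$ and $R(t_k)_{1N}=N^{N-1}/(N+1)^N$. The first constant in Theorem 1(c) is therefore attained for every $k$.

For $n\ge2k+1$, both $Q_k^2$ and $Q_{k-1}Q_{k+1}$ have the entry 1 in position $(1,2k+1)$. Hence the binomial factors of Newton's inequalities cannot be inserted in Theorem 1(a).

Now let $1\le h\le N/4$, so that

$$\eta_k=\frac{N+1}{(k+2)h}\le\frac4{3h}.$$

For $l\le N/2$, the first row of $R(t)$ gives the set $\{j>l\}$ the mass $d^l$. The first row of $P(k)$ gives it the mass

$$T(l)=\prod_{a=0}^{h-1}\Bigl(1-\frac l{N-a}\Bigr).$$

Take $l=\lfloor N/(4h)\rfloor$. Each $z=l/(N-a)$ lies between $1/(8h)$ and $1/(3h)$, so $T(l)\ge2/3$. Since $1-2z\le(1-z)^2(1-z^2)$, we obtain, for every $t$,

$$3\rho(P(k),R(t))\ge T(l)^2-T(2l)\ge\frac49\Bigl[1-\Bigl(1-\frac1{64h^2}\Bigr)^h\Bigr]\ge\frac4{585h}.$$

Thus $P(k)$ is at distance at least $\eta_k/600$ from *every* PageRank matrix. The order of the bound $\eta_k$ in Theorem 2(a) cannot be improved. Summing over $h$ shows that the order $\ln n$ in Theorem 2(b) is also necessary.

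## 5. RANDOM FORESTS AND THE ORDERING OF PAGES

The comparison with PageRank extends from the root of one page to the entire paths of several pages. For a set $U$ of pages, let $\Phi|_U$ be the union of the paths in the forest $\Phi$ from these pages to their roots.

**Theorem 4.** *Let $P$ be stochastic, $|U|=r\ge1$, $k+r<K$, and $t=t_{k+r}$. For every possible value $\Gamma$,*

$$\Pr(\Phi_k|_U=\Gamma)\le\Bigl(\prod_{l=0}^{r-1}\frac{t}{t_{k+l}}\Bigr)\Pr(\Psi_t|_U=\Gamma).$$

*The total variation distance between the two laws is at most $r(r+1)(1+2t)/(2k+4)$.*

Once $t$ is known, the paths of $r$ pages can therefore be sampled to this accuracy in at most $rt$ random-walk steps on average.

Let $W_m$ be the root set of $\Phi_{n-m}$, where $\nu\le m\le n$. A random set is *negatively associated* if any two increasing functions of it that depend on disjoint groups of pages have nonpositive covariance.

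**Theorem 5.** *Let $P\ne I$ be stochastic.*

(a) *Each $W_m$ is negatively associated. So is the root set of $\Psi_t$ for $0<t<\infty$.*

(b) *There is a random ordering of the pages whose first $m$ elements are distributed as $W_m$, simultaneously for all $\nu\le m\le n$.*

Since $P(k)_{ii}=\Pr(i\in W_{n-k})$, every diagonal entry is nonincreasing along iteration (1). When $\nu=1$, the diagonals of the iterates give the distribution function of the position of each page. The first page in the ordering is then distributed according to the PageRank vector $\mathbf p$.

**Example 2.** Take a directed cycle of nine pages and nine further pages, each with a single link into the cycle. Then $W_3$ is uniform on the triples that meet the cycle. The number of its elements on the cycle has generating polynomial proportional to $324s+324s^2+84s^3$, which has nonreal zeros. For a strongly Rayleigh law, all such polynomials are real-rooted [11]. Hence $W_3$ is not strongly Rayleigh.

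**Remark 3.** Every nonsingular M-matrix $B$ is similar, by a positive diagonal matrix, to one of the class treated in the Appendix [17]. Consequently, the inequality $Q_k^2\ge Q_{k-1}Q_{k+1}$ holds for the coefficients of $\operatorname{adj}(I+tB)$. Negative association and nesting hold for the laws on $m$-element sets $W$ that are proportional to $\det B^W$.

We do not claim that the dependence on $\alpha$ in Theorem 2, the constants in Theorem 3, or the dependence on $r$ in Theorem 4 are optimal.

## APPENDIX

Let $\mathcal M$ be the class of square matrices with nonpositive off-diagonal entries and positive row sums. Its members have positive principal minors and nonnegative inverses [17]. The class is closed under principal submatrices, Schur complements, direct sums, and addition of $qI$ with $q\ge0$. It contains $L+\varepsilon I$ for $\varepsilon>0$.

For $B\in\mathcal M$ of order $n$, write

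$$\chi_B(x)=\det(xI+B)=\sum_mc_m(B)x^m,\qquad\operatorname{adj}(xI+B)=\sum_mA_m(B)x^m.$$

Coefficients outside the natural range are zero. For $0\le m\le n$, we have $c_m(B)=\sum_{|W|=m}\det B^W>0$, and we put

$$G_m=A_m/c_m,\qquad q_m=c_{m-1}/c_m.$$

Thus $G_n=0$ and $q_0=0$. The definition of the adjugate and Jacobi's formula give

$$BA_m+A_{m-1}=c_mI,\qquad\operatorname{tr}A_m=(m+1)c_{m+1}.\tag{4}$$

Expanding a cofactor over permutations gives the standard formula

$$\operatorname{adj}(xI+B)_{ij}=\sum_{\gamma:\,i\to j}w(\gamma)\,\chi_{B^\gamma}(x).\tag{5}$$

Here $\gamma$ runs over simple paths, and $w(\gamma)\ge0$ is the product of the entries of $-B$ along $\gamma$. For $i=j$, there is only the one-vertex path, of weight 1. In particular, $A_m\ge0$.

Singling out one index, we can write

$$B=\begin{pmatrix}b&-u^{\mathrm T}\\-v&C\end{pmatrix},\quad u,v\ge0,\qquad\chi_B=(x+b)\chi_C-u^{\mathrm T}\operatorname{adj}(xI+C)v.\tag{6}$$

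Hence, for $0\le m\le n-1$,

$$\frac{c_m(B)}{c_m(C)}=b+q_m(C)-u^{\mathrm T}G_m(C)v.\tag{7}$$

**Lemma 1.** *Let $B\in\mathcal M$.*

(a) *For every $S$, the ratio $c_m(B^S)/c_m(B)$ is nonincreasing in $m\in\{0,\dots,n\}$.*

(b) *$G_0\ge G_1\ge\dots\ge G_n$ and $q_0<q_1<\dots<q_n$.*

**Proof.** For a given matrix, (a) implies (b). Indeed, (5) makes $G_m$ nonincreasing, and $\operatorname{tr}G_m=(m+1)/q_{m+1}$ for $m<n$ by (4).

We prove (a) by induction on $n$, the case of empty $S$ being trivial. Take $i\in S$ and $C=B^i$. By (b) for $C$, the positive quantity (7) is nondecreasing in $m$. For $m\le n-1$, the ratio

$$\frac{c_m(B^S)}{c_m(B)}=\frac{c_m(B^S)}{c_m(C)}\cdot\frac{c_m(C)}{c_m(B)}$$

is therefore a product of two nonnegative nonincreasing sequences. At $m=n$, it is zero. ∎

**Lemma 2.** *Let $B\in\mathcal M$, $|S|=s\ge1$, $0\le m\le n-s$, and $q>0$. Then*

$$\frac{c_m(B^S)}{c_m(B)}\le\Lambda\,\frac{\chi_{B^S}(q)}{\chi_B(q)}$$

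*holds with $\Lambda=1$ if $q\le q_m(B)$, and with $\Lambda=(1+1/s)^s$ if $q\le q_{m+1}(B)$.*

**Proof.** Delete the elements of $S$ one at a time. Consider one deletion, from $B$ to $C$ as in (6).

Suppose first that $q\le q_m(B)$. Lemma 1(a) gives $q_m(C)\ge q_m(B)$, so $C$ inherits the hypothesis. By (4) and Lemma 1(b), with all coefficients taken for $C$,

$$(qI+C)G_m=I-q_mG_{m-1}+qG_m\le I.$$

Hence $G_m(C)\le(qI+C)^{-1}$. Now (6) and (7) give $c_m(B)/c_m(C)\ge\chi_B(q)/\chi_C(q)$. Multiplying these inequalities proves the first assertion.

For the second assertion, put $\beta(B)=qc_{m+1}(B)/c_m(B)$. The hypothesis is $\beta(B)\le1$, and Lemma 1(a) gives $0\le\beta(C)\le\beta(B)$. With $\beta=\beta(C)$ and coefficients again taken for $C$, define

$$H=(1-\beta)G_m+qA_{m+1}/c_m.$$

Lemma 1(b) gives $H\le G_m$, and (4) gives

$$CH=I-(1-\beta)A_{m-1}/c_m-qG_m.$$

Thus $(qI+C)H\le I$, and so $H\le(qI+C)^{-1}$. Using the coefficients of $x^m$ and $x^{m+1}$ in (6), we find

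$$\frac{(1-\beta)c_m(B)+qc_{m+1}(B)}{c_m(C)}=b+q+(1-\beta)q_m(C)-u^{\mathrm T}Hv\ge\frac{\chi_B(q)}{\chi_C(q)}.$$

This can be rewritten as

$$\frac{c_m(C)}{c_m(B)}\le\bigl(1+\beta(B)-\beta(C)\bigr)\frac{\chi_C(q)}{\chi_B(q)}.$$

The $s$ successive decrements of $\beta$ are nonnegative and sum to at most 1. By the inequality of the means, the product of the factors in parentheses is at most $(1+1/s)^s$. ∎

**Proof of Theorem 1.** Take $B=L+\varepsilon I$ and $m=n-1-k$, where $k<K$. By (2), $c_m(L)=\sigma_{n-m}$ and $A_m(L)=Q_{n-1-m}$. Hence, as $\varepsilon\to0$,

$$G_m\to t_kP(k),\qquad q_{m+1}\to1/t_k,\qquad q_m\to1/t_{k+1}.$$

Lemma 1(b) yields the first form of (a). Taking traces gives $(n-k)t_k\le(n-k-1)t_{k+1}$, so the step sizes strictly increase. The matrices $Q_k$ are polynomials in $L$ and satisfy $Q_k+LQ_{k-1}=\sigma_kI$. Therefore,

$$Q_k^2-Q_{k-1}Q_{k+1}=\sigma_kQ_k-\sigma_{k+1}Q_{k-1}.$$

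For $1\le k<K$, the right-hand side equals $\sigma_k\sigma_{k+1}\bigl(t_kP(k)-t_{k-1}P(k-1)\bigr)$. For $k\ge K$, it is nonnegative because $\sigma_{k+1}=0$.

For (b) and (c), apply Lemma 2 to each path in (5). Only paths with at most $n-m=k+1$ vertices contribute to $G_m$, and $(1+1/s)^s$ increases with $s$. In the respective ranges of $k$, this gives

$$G_m\le(q_mI+B)^{-1},\qquad G_m\le\Bigl(1+\frac1{k+1}\Bigr)^{k+1}(q_{m+1}I+B)^{-1}.$$

Let $\varepsilon\to0$ and use $(t^{-1}I+L)^{-1}=tR(t)$. ∎

**Lemma 3.** *The numbers $s_k=\operatorname{tr}(P(k)L)$ satisfy $s_{k+1}\ge s_k-2$ for $0\le k<K$.*

**Proof.** The eigenvalues of $L$ lie in the disk $|\lambda-1|\le1$. Hence the zeros of $\sigma(t)=\det(I+tL)$ lie in the half-plane $\operatorname{Re}t\le-1/2$. By the Gauss–Lucas theorem, so do those of $\sigma^{(k)}$. Thus

$$\sigma^{(k)}(t)=\sigma^{(k)}(0)\prod_l(1+\zeta_lt),\qquad|\zeta_l|^2\le2\operatorname{Re}\zeta_l.$$

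By (2), $s_k=\sigma^{(k+1)}(0)/\sigma^{(k)}(0)=\sum_l\zeta_l$ and $s_ks_{k+1}=s_k^2-\sum_l\zeta_l^2$. Therefore, $s_k(s_k-s_{k+1})\le\sum_l|\zeta_l|^2\le2s_k$. ∎

**Proof of Theorem 2.** The first inequality in (a) follows from Theorem 1(b) and (3). It is trivial for $k=K-1$, where $\eta_k=1$. For the second, Lemma 3 and $t_ks_k=k+1$ give

$$\eta_k=1-\frac{t_ks_{k+1}}{k+2}\le1-\frac{k+1-2t_k}{k+2}=\frac{1+2t_k}{k+2}.$$

Since $\eta_k\le\ln(t_{k+1}/t_k)$, the sum in (b) is at most $\ln(t_{K-1}/t_0)$. Here $1/t_0=\operatorname{tr}L\le n$. Also, $t_{K-1}=\sigma_{K-1}/\sigma_K$ is the sum of the reciprocals of the nonzero eigenvalues of $L$, so $t_{K-1}\le n/\alpha$.

The bound in (c) equals $2(1+2t)^2/(ts_0)$. It exceeds 1 if $t<t_0$, so we may assume that $t_k\le t<t_{k+1}$. The matrix $tR(t)=\sum_{l\ge0}d^{l+1}P^l$ is nondecreasing in $t$. By (3), $\rho(R(t),R(t_{k+1}))\le\eta_k$, and hence

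$$\rho(P(k),R(t))\le2\eta_k\le\frac{2(1+2t)}{k+2}.$$

Finally, Lemma 3 gives $s_0-2(k+1)\le s_{k+1}<(k+2)/t$. Thus $1/(k+2)<(1+2t)/(ts_0)$. ∎

**Proof of Theorem 3.** Restrict all matrices to row vectors with zero sum, equipped with the $l_1$ norm. The operator norm of a stochastic matrix on this space is $\delta$ (see [18]). Since $\nu=1$, the matrix $L$ is invertible on it.

Write $R=R(t_k)$ and $\delta_k=\delta(P(k))$. By (1),

$$P(k)=R\bigl(I+P(k)-P(k+1)\bigr).$$

This gives both $\delta_k\le3\delta(R)$ and

$$(1-\delta_k-\delta_{k+1})\,\delta(R)\le\delta_k.\tag{8}$$

The lower bound is trivial if $\delta_k\ge1/15$. Otherwise, by (8), it suffices to prove that $1-\delta_{k+1}\ge2/15$. This is clear for $k+1=K$, since $\delta_K=0$.

Let $k+1<K$ and $\theta=t_k/t_{k+1}$. Parts (a) and (c) of Theorem 1, together with (3), give

$$1-\delta_{k+1}\ge\theta(1-\delta_k),\qquad1-\delta(R)\ge(1-\delta_k)/e.$$

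Thus $(t_kL)^{-1}=R(I-R)^{-1}$ has norm at most $e/(1-\delta_k)$. Since $P(k+1)=\theta(t_kL)^{-1}(I-P(k+2))$,

$$\delta_{k+1}\le\frac{2e\theta}{1-\delta_k}\le\frac{2e(1-\delta_{k+1})}{(1-\delta_k)^2}\le6.25\,(1-\delta_{k+1}).$$

Hence $1-\delta_{k+1}\ge1/7.25>2/15$. ∎

**Proof of Theorem 4.** Put $m=n-k$ and $q=1/t$. Let $\Gamma$ have vertex set $S$, weight $w$, and $j\le r$ roots. Its completions to a spanning forest correspond to the forests in which all pages of $S$ are roots. Therefore,

$$\Pr(\Phi_k|_U=\Gamma)=w\,\frac{c_{m-j}(L^S)}{c_m(L)},\qquad\Pr(\Psi_t|_U=\Gamma)=w\,q^j\,\frac{\chi_{L^S}(q)}{\chi_L(q)}.$$

Suppose that the first probability is nonzero. Apply Lemma 2 to $B=L+\varepsilon I$ at level $m-j$, with the parameter $q_{m-r}(B)\le q_{m-j}(B)$. In the limit,

$$\frac{c_{m-j}(L^S)}{c_{m-j}(L)}\le\frac{\chi_{L^S}(q)}{\chi_L(q)}.$$

Since $c_{m-j}(L)/c_m(L)=\prod_{l<j}t_{k+l}^{-1}$, the ratio of the two probabilities is at most $\prod_{l<j}(t/t_{k+l})$. Extending the product to $l<r$ can only increase it.

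It follows that the total variation distance is at most

$$1-\prod_{l<r}\frac{t_{k+l}}t=1-\prod_{l<r}(1-\eta_{k+l})^{l+1}\le\sum_{l<r}(l+1)\eta_{k+l}.$$

Theorem 2(a) completes the proof. ∎

For Theorem 5, we rewrite (6). Let $\kappa=B\mathbf1$, where $\mathbf1$ is the vector of ones. Let $j$ be the index singled out, and let $\kappa'$ be $\kappa$ without its $j$th entry. Then $b=\kappa_j+u^{\mathrm T}\mathbf1$ and $C\mathbf1=\kappa'+v$, so

$$\chi_B=(x+\kappa_j)\chi_C+u^{\mathrm T}a,\tag{9}$$

where

$$a=\chi_C\mathbf1-\operatorname{adj}(xI+C)v=\operatorname{adj}(xI+C)(x\mathbf1+\kappa').$$

The vector polynomial $a=\sum_ma_mx^m$ does not depend on row $j$ of $B$. Its two expressions show that

$$0\le a_m\le c_m(C)\mathbf1,\qquad(xI+C)a=\chi_C\,(x\mathbf1+\kappa').\tag{10}$$

**Lemma 4.** *For $B\in\mathcal M$, every index $j$, and every $m$,*

$$c_m(B)\,c_{m-2}(B^j)\le c_{m-1}(B)\,c_{m-1}(B^j).$$

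**Proof.** Only $2\le m\le n$ needs proof. For $1\le m\le n$, formula (9) gives

$$\frac{c_m(B)}{c_{m-1}(C)}=1+u^{\mathrm T}G_{m-1}(C)\mathbf1+\frac{\kappa_j+u^{\mathrm T}G_m(C)\kappa'}{q_m(C)},$$

where the last term is absent for $m=n$. Every term is nonincreasing in $m$ by Lemma 1(b). ∎

**Lemma 5.** *For $B\in\mathcal M$, $i\ne j$, and $2\le m\le n$,*

$$c_m(B)\,c_{m-2}(B^{\{i,j\}})\le c_{m-1}(B^i)\,c_{m-1}(B^j).$$

**Proof.** Put $C=B^j$ and $D=B^{\{i,j\}}$. Let $a$ be the vector in (9), and let $\tilde a$ be the corresponding vector for $B^i$, again with $j$ singled out. Extend $\tilde a$ by the entry $\tilde a(i)=\chi_D$. Row $l$ of $B^i$ has sum $\kappa_l-B_{li}$. Hence (9) and (10) for $B^i$ take the form

$$\chi_{B^i}=(x+\kappa_j)\chi_D+u^{\mathrm T}\tilde a,\qquad[(xI+C)\tilde a](l)=(x+\kappa_l)\chi_D\quad(l\ne i,j).\tag{11}$$

Define

$$\lambda=\frac{c_{m-1}(C)}{c_{m-2}(D)},\qquad g=\chi_C-\lambda x\chi_D,\qquad y=a-\lambda x\tilde a.$$

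Subscripts on $g$ and $y$ denote coefficients. We have $g_{m-1}=0$ by the choice of $\lambda$, and $g_m\le0$ by Lemma 4 for $C$. By (9) and (11),

$$c_m(B)-\lambda c_{m-1}(B^i)=\kappa_jg_m+u^{\mathrm T}y_m.$$

It therefore suffices to show that $y_m\le0$. From (10) and (11),

$$y_m(i)\le g_m\le0,\qquad(Cy_m)(l)+y_{m-1}(l)=\kappa_lg_m\le0\quad(l\ne i,j).\tag{12}$$

We claim that, for $l\ne i,j$,

$$y_m(l)>0\ \Longrightarrow\ y_{m-1}(l)\ge0.\tag{13}$$

Replace row $j$ of $B$ by the row with the same sum whose only nonzero off-diagonal entry is $-T$, in column $l$. For $T>0$, the new matrix lies in $\mathcal M$ and has the same $a$ and $\tilde a$. Apply Lemma 4 to it with the index $i$, divide by $T^2$, and let $T\to\infty$. By (9) and (11), the result is

$$a_m(l)\,\tilde a_{m-2}(l)\le a_{m-1}(l)\,\tilde a_{m-1}(l).$$

If $y_m(l)>0$, then $a_m(l)>\lambda\tilde a_{m-1}(l)\ge0$, and so

$$\lambda\tilde a_{m-2}(l)\le a_{m-1}(l)\,\frac{\lambda\tilde a_{m-1}(l)}{a_m(l)}\le a_{m-1}(l).$$

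This proves (13).

Suppose that $y_m$ has a positive maximum, attained at $l$. Then $l\ne i$ by (12). The off-diagonal entries of $C$ are nonpositive and its row sums are positive, so

$$(Cy_m)(l)\ge(C\mathbf1)(l)\,y_m(l)>0.$$

Together with (13), this contradicts (12). ∎

**Proof of Theorem 5.** We use the Feder–Mihail theorem [14] in the form given in [11, Theorem 4.8]. Suppose that a family of laws on subsets of finite sets is closed under conditioning on the presence or absence of an element. Suppose also that each law is concentrated on sets of one size and satisfies

$$\Pr(i,j\in W)\le\Pr(i\in W)\Pr(j\in W),\qquad i\ne j.$$

Then every law in the family is negatively associated.

Consider the laws $\mu_m^B(W)=\det B^W/c_m(B)$ on $m$-element sets, where $B\in\mathcal M$. Conditioning on $i\in W$ gives $\mu_{m-1}^{B^i}$ on the remaining indices. Conditioning on $i\notin W$ gives $\mu_m^{B'}$, where $B'$ is the Schur complement of $B_{ii}$. Moreover,

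$$\Pr(i\in W)=\frac{c_{m-1}(B^i)}{c_m(B)},\qquad\Pr(i,j\in W)=\frac{c_{m-2}(B^{\{i,j\}})}{c_m(B)}.$$

Lemma 5 supplies the inequality for pairs, which is trivial for $m<2$. Hence every $\mu_m^B$ is negatively associated.

Apply this to $B\oplus qI_{2N}$ at level $N$, where $q>0$. The part of the random set that lies among the indices of $B$ has law proportional to

$$\binom{2N}{N-|W|}q^{|W|}\det B^W.$$

Letting $N\to\infty$, we see that the law proportional to $q^{|W|}\det B^W$ is also negatively associated. Taking $B=L+\varepsilon I$, $q=1/t$, and $\varepsilon\to0$ proves both assertions of (a).

For (b), consider $B\oplus(1)$ at level $m+1$, where $m<n$. If the extra index is present, the rest of the set has law $\mu_m^B$. If it is absent, the rest has law $\mu_{m+1}^B$. Negative association shows that every increasing function has at least as large a mean under $\mu_{m+1}^B$ as under $\mu_m^B$. For $m\ge\nu$, this passes to the limit $B\to L$.

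By Strassen's theorem [19], this inequality for all increasing functions yields a coupling with $W_m\subset W_{m+1}$. Joining the couplings gives a chain $W_\nu\subset\dots\subset W_n$. List the elements of $W_\nu$ first, and then the other pages in the order in which they enter the chain. ∎
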